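# The Price of Self-Tuning in Quasi Rejection Sampling: Sharp Constants for Nearly Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi rejection sampling (QRS) draws i.i.d. approximate samples from an energy-based model (EBM) at a chosen acceptance rate $1/N$, provided that the threshold giving this rate is known. Learning the threshold is cheap for a large batch, but it makes the outputs dependent. We determine the cost of keeping both quality and independence. We consider samplers that evaluate the EBM $B$ times per output on average and return evaluated points. As the batch grows with $N$ and $B$ fixed, its joint law must approach an i.i.d. law in total variation, uniformly over discrete instances. For that law to match QRS asymptotically in total variation distance to the target, $B\ge\frac{\pi^2}{4}(N-1)$ is necessary and $B=\frac{\pi^2}{4}N$ is sufficient. For smaller fixed ratios $B/N$, the minimax excess error tends to $\cos^2\sqrt{B/N}$ as $N$ grows. To match QRS in every $f$-divergence, $B\ge4N-48$ is necessary and any $B>4N$ is sufficient. If independence must be exact, no finite budget is enough.

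## 1 Introduction

An EBM assigns unnormalized scores to objects such as sentences, without providing a way to sample them. Eikema et al. (2021) address this with QRS, which clips the acceptance probabilities of rejection sampling at one. A threshold $\beta$ then trades quality against efficiency. Among acceptance rules with a given rate, this rule is optimal for every $f$-divergence (Verine et al., 2024).

Eikema et al. emphasize two further features. First, the outputs are i.i.d., whereas those of a Markov chain are correlated. Second, the user can specify an acceptance rate and let an *incremental pruning* procedure find $\beta$. The first feature, however, is established for a fixed threshold. A learned threshold is a random quantity shared by the whole batch.

One might expect this dependence to disappear in large batches. But a batch of size $n$ pays for an estimate with error of order $n^{-1/2}$, and $n$ outputs are enough to detect an error of that size. One can avoid the dependence by treating each output separately, with restarted independent Metropolis–Hastings (IMH-reset) or with the uniform race of Shin et al. (2026). These methods are minimax optimal for a single output, yet they fall short of tuned QRS at every finite budget.

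We show how much of the QRS trade-off any algorithm can keep. **Our contributions are the following:**

- We prove **lower bounds for all samplers that access the EBM through evaluations**, including those that make adaptive local edits.
- For asymptotically i.i.d. batches, we find the **minimax trade-off in total variation** for large $N$. The excess error over QRS vanishes at $\pi^2/4$ times its budget.
- For the same batches, we show that the corresponding factor for **all $f$-divergences together** is $4$.
- We construct **two samplers attaining these constants**. Both achieve guarantees that no independently repeated single-output method can.

## 2 Formal Approach

An *instance* consists of a countable space $X$, a proposal distribution $q>0$, and an EBM $P\ge0$ with $Z=\sum_xP(x)\in(0,\infty)$. The target is $p=P/Z$, and $w=P/q$ is the importance ratio. QRS accepts $x\sim q$ with probability $\min(1,w(x)/\beta)$. Its output law and acceptance rate are

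$$p_\beta=\frac{\min(P,\beta q)}{Z_\beta},\qquad \mathrm{AR}_\beta=\frac{Z_\beta}{\beta},\qquad\text{where } Z_\beta=\sum_x\min(P,\beta q).$$

Fix $N>1$. We consider the instances for which some $\beta^*$ has $\mathrm{AR}_{\beta^*}=1/N$. These include all instances with $P>0$, which are the only ones our lower bounds use. The benchmark is $p^*=p_{\beta^*}$, which costs $N$ evaluations per output when $\beta^*$ is given. Since $p^*=\min(P/Z_{\beta^*},Nq)$ and $Z_{\beta^*}\le Z$, its total variation distance (TVD) to the target satisfies

$$1-\mathrm{TVD}(p,p^*)=\sum_x\min(p,Nq).\tag{1}$$

### 2.1 Self-Tuned Samplers

A *sampler* knows $q$, $N$ and the batch size $n$. It evaluates $P$ at adaptively chosen points and returns $n$ evaluated points, with repetitions allowed. It has *budget* $B\ge1$ if it makes at most $nB$ evaluations in expectation on every instance.

A sampler is *$\delta$-i.i.d.* if to every instance is assigned a distribution $\omega$ with

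$$\mathrm{TVD}\big(\text{law of the batch},\ \omega^{\otimes n}\big)\le\delta .$$

All quality statements concern $\omega$. A sequence of samplers, one for each $n$, is *asymptotically i.i.d.* if it is $\delta_n$-i.i.d. with $\delta_n\to0$. The *regret* is

$$\mathrm{Reg}_n=\sup_{\text{instances}}\big[\mathrm{TVD}(p,\omega)-\mathrm{TVD}(p,p^*)\big].$$

We also use $D_f(\omega,p)=\sum_xp\,f(\omega/p)$ for convex $f$ with $f(1)=0$. This covers TVD and both directions of the KL divergence.

### 2.2 Formal Properties

All proofs are in the appendices. We begin with exact independence, where batching gives no advantage.

**Proposition 1.** *For every $n$, a $0$-i.i.d. sampler with budget $B$ has $\mathrm{Reg}_n\ge(1-1/N)^B$. For integer $B$, independent uniform races attain this bound.*

Allowing a vanishing amount of dependence changes the answer.

**Theorem 2 (total variation).**

*(i) Every asymptotically i.i.d. sampler with budget $B$ satisfies*
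$$\liminf_{n\to\infty}\mathrm{Reg}_n\ge\cos^2\min\Big(\sqrt B\,\arcsin\tfrac1{\sqrt N},\ \tfrac\pi2\Big).$$

*(ii) Some asymptotically i.i.d. sampler with budget $B$ satisfies*
$$\limsup_{n\to\infty}\mathrm{Reg}_n\le\cos^2\min\Big(\sqrt{B/N},\ \tfrac\pi2\Big).$$

The two bounds meet as $N\to\infty$ with $B/N$ fixed. Since $\arcsin N^{-1/2}\le(N-1)^{-1/2}$, the budget needed for vanishing regret lies between $\frac{\pi^2}4(N-1)$ and $\frac{\pi^2}4N$.

**Theorem 3 (all divergences).**

*(i) Suppose that an asymptotically i.i.d. sampler with budget $B$ satisfies*
$$D_{\rm KL}(\omega,p)\le C\big(1+D_{\rm KL}(p^*,p)\big)$$
*on all instances and for all large $n$, for some constant $C$. Then $B\ge4N-48$.*

*(ii) If $B>4N$, some asymptotically i.i.d. sampler with budget $B$ satisfies $D_f(\omega,p)\le D_f(p^*,p)$ for every instance and every $f$.*

### 2.3 Implications for Sampler Design

Define the affinity and the angle between two distributions by

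$$\mathrm{BC}(\mu,\mu')=\sum_i\sqrt{\mu_i\mu_i'},\qquad \angle(\mu,\mu')=\arccos \mathrm{BC}(\mu,\mu').$$

Both theorems rest on one constraint. Asymptotic independence forces the map from the law of $w$ under $q$ to its law under $\omega$ to expand angles by at most $\sqrt B$ (Appendix A).

Conversely, when a smooth finite-dimensional map satisfies this constraint strictly, estimation error is smaller than the natural fluctuation of an i.i.d. batch. It can then serve as part of that fluctuation. Our samplers estimate how many points of each kind to return and add only the missing variance (Appendix B). The main work is to find maps that satisfy the constraint and have the required quality on every instance (Appendices C and D).

## 3 Examples

### 3.1 Two Weights

The hard instance for total variation is a slightly softened pointwise constraint. The ratio $w$ equals $1$ on a set of proposal mass about $1/N$ and is tiny elsewhere. Tuned QRS satisfies the constraint almost always. A self-tuned sampler must also behave correctly when the set is smaller or empty, and this limits it. For large $N$, the minimax regrets are:

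| $B/N$ | $1$ | $1.5$ | $2$ | $\pi^2/4$ |
|---|---|---|---|---|
| Exactly i.i.d.: $e^{-B/N}$ | 0.368 | 0.223 | 0.135 | 0.085 |
| Asymptotically i.i.d.: $\cos^2\sqrt{B/N}$ | 0.292 | 0.115 | 0.024 | 0 |

### 3.2 QRS with a Pilot Run

Give each proposal $x$ the *key* $U/w(x)$, with $U$ an independent uniform variable on $[0,1]$. QRS accepts the proposals whose key is at most $1/\beta$.

Suppose that $P>0$ and $N\ge2$. Set $1/\beta$ to the empirical $1/N$-quantile of $\lceil\sqrt n\rceil$ pilot keys, then run QRS. Here $\mathrm{AR}_\beta$ is a uniform order statistic concentrating at $1/N$. The budget therefore tends to $N$, and by (1) the marginal law of each output has vanishing regret.

Theorem 2(i) shows that this sampler is not asymptotically i.i.d., although its outputs are i.i.d. given the pilot. No other tuning rule, including incremental pruning, can have both properties at a budget below $\frac{\pi^2}4(N-1)$.

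## 4 Related Work

Verine et al. (2024) prove the optimality of the clipped acceptance rule at a prescribed rate. Block and Polyanskiy (2023), Flamich and Wells (2024), and Block and Shetty (2026) study how many proposals one approximate sample requires.

The closest work is that of Shin et al. (2026). Their uniform race returns the proposal with the smallest key and has the same output law as IMH started from $q$. They show that it attains the minimax error $(1-1/N)^B$ for selecting one of $B$ proposals when $p/q\le N$. Kurennoy et al. (2026) also establish this minimax property of IMH. Proposition 1 is a modest extension to batches and adaptive evaluations, and Theorems 2 and 3 are our main results. The keys are the reciprocals of those used in priority sampling (Duffield et al., 2007) and in incremental pruning.

Several of our tools are classical. Information inequalities give lower bounds for Bernoulli factories (Mendo, 2019), and Nacu and Peres (2005) ask about the amortized rates of such factories. Lemma 6 is a Gaussian randomization argument in the style of Le Cam (see van der Vaart, 1998). Transforming sufficient statistics to imitate an i.i.d. batch is also the basis of sample amplification in Axelrod et al. (2022). Inequality (5) is proved by the usual ground-state substitution for Hardy inequalities.

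## 5 Conclusions

A sampler that must learn its threshold cannot keep the cost, the quality and the independence of QRS together. For asymptotically independent batches and small acceptance rates, keeping the last two multiplies the worst-case cost by $\pi^2/4$ in total variation and by $4$ across all $f$-divergences.

Our constructions are asymptotic, and we give no rate for $\delta_n$. For vanishing regret in $D_{\rm KL}(p,\omega)$ alone, our results place the factor in $[\pi^2/4,4]$ and do not determine it.

## Appendix A. Lower Bounds: Proofs

### A.1 The constraint on angles

**Lemma 4.** *Fix a $\delta$-i.i.d. sampler with batch size $n$ and budget $B$, distinct positive numbers $w_1,\dots,w_k$ with $k\ge2$, and $\varepsilon>0$. To each probability vector $\mu$ on $\{1,\dots,k\}$ one can assign an instance, partitioned into the sets $X_i=\{w=w_i\}$, such that:*

- *$\sum_i|q(X_i)-\mu_i|\le\varepsilon$, and $X_i=\emptyset$ whenever $i<k$ and $\mu_i=0$;*
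- *the vectors $F(\mu)=(\omega(X_i))_i$ satisfy, for all $\mu,\mu'$,*

$$\mathrm{BC}(F(\mu),F(\mu'))^n\ge \mathrm{BC}(\mu,\mu')^{nB}-2\sqrt{2(\delta+\varepsilon)}.\tag{2}$$

*Proof.* Let $q$ be uniform on $\{1,\dots,L\}$. A colouring $z$ of this set with $k$ colours defines the EBM $P(x)=w_{z(x)}/L$.

Fixing the sampler's randomness gives a decision tree, which we may assume never repeats a query. Label each leaf by the colours of the $n$ outputs. Cut the tree at an integer depth $T\ge2nB/\varepsilon$ and give the cut branches a failure label. By Markov's inequality, this changes the law of the label by at most $\varepsilon/2$ for each $z$. Call the resulting law $\Lambda_z$.

Each tree mentions at most $k^T$ points. Let $S$ be the set of points that the random tree mentions with probability at least $L^{-1/2}$. Then $|S|\le k^T\sqrt L$, and two independent trees share a point outside $S$ with probability at most $k^T/\sqrt L$.

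Give $S$ colour $k$ and colour the other points independently according to $\mu$. Put $\Lambda_\mu=\mathbb E\Lambda_z$. Two trees sharing no point outside $S$ have independent labels, so each coordinate of $\Lambda_z$ has variance at most $k^T/\sqrt L$. Hence, for large $L$ not depending on $\mu$, some colouring of positive probability has the required colour frequencies and $\mathrm{TVD}(\Lambda_z,\Lambda_\mu)\le\varepsilon/2$. Assign it to $\mu$. Then

$$\mathrm{TVD}(\Lambda_\mu,F(\mu)^{\otimes n})\le\delta+\varepsilon .$$

Let $\rho=\mathrm{BC}(\mu,\mu')$, which we may assume positive, and let $\tilde\mu=\sqrt{\mu\mu'}/\rho$. Consider a leaf reached after $t$ queries outside $S$. The geometric mean of its probabilities under $\mu$ and $\mu'$ is $\rho^t$ times its probability under $\tilde\mu$. The budget holds for every colouring, so $\mathbb E_{\tilde\mu}t\le nB$. Data processing and Jensen's inequality give

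$$\mathrm{BC}(\Lambda_\mu,\Lambda_{\mu'})\ge\mathbb E_{\tilde\mu}\rho^t\ge\rho^{nB}.$$

Finally, moving one argument of BC by $\delta+\varepsilon$ in TVD changes it by at most $\sqrt{2(\delta+\varepsilon)}$, by Cauchy–Schwarz. ∎

**Corollary 5.** *Apply Lemma 4 to an asymptotically i.i.d. sampler with $\varepsilon=1/n$, allowing the $w_i$ to depend on $n$. The resulting maps $F_n$ satisfy*
$$\limsup_n\angle(F_n(\mu),F_n(\mu'))\le\sqrt B\,\angle(\mu,\mu').$$

*Proof.* Let $\alpha=\angle(\mu,\mu')$. Cut the great-circle arc from $\sqrt\mu$ to $\sqrt{\mu'}$ into $\lceil\sqrt n\rceil$ equal pieces. For each piece, the right side of (2) is $e^{-B\alpha^2/2}+o(1)$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, the images of its endpoints are at angle at most $(\sqrt B\alpha+o(1))/\sqrt n$, uniformly over the pieces. The triangle inequality finishes the proof. ∎

### A.2 Proposition 1 and Theorem 2(i)

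Take $(w_1,w_2)=(1,\varepsilon)$, $\mu=(0,1)$ and $\mu'=(1/N,1-1/N)$. Then $F(\mu)=(0,1)$. On the instance assigned to $\mu'$, as $\varepsilon\to0$,

$$p(X_2)\to0,\qquad p^*\ge\min(p,Nq)\ge(1-o(1))\,p .$$

So the regret is at least $\omega(X_2)-o(1)$, and $\omega(X_2)=\cos^2\angle(F(\mu),F(\mu'))$.

Since $\angle(\mu,\mu')=\arcsin N^{-1/2}$, Corollary 5 gives Theorem 2(i). Also $D_{\rm KL}(p,p^*)\to0$ on these instances. By Pinsker's inequality, vanishing regret in $D_{\rm KL}(p,\omega)$ therefore requires $B\ge\frac{\pi^2}4(N-1)$ as well.

For $\delta=0$ and fixed $n$, letting $\varepsilon\to0$ in (2) gives the lower bound in Proposition 1.

For the upper bound, return the proposal with the smallest key among $B$. A key is at most $s$ with probability at most $Zs$. Thus, when $p(x)>0$,

$$\omega(x)\ge Bq(x)\int_0^1\Big(1-\frac{Zu}{w(x)}\Big)_+^{B-1}du\ge p(x)\Big[1-\Big(1-\frac{q(x)}{p(x)}\Big)_+^B\Big].$$

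By concavity in $q/p$, this is at least $[1-(1-1/N)^B]\min(p(x),Nq(x))$. Now use (1). ∎

### A.3 Theorem 3(i)

**The output must stay among the largest ratios.** Use $w_i=\exp(-n^i)$ in Corollary 5. Suppose that $\mu_1+\dots+\mu_i>1/N$ for some $i<k$. For large $n$, we then have $\beta^*\ge w_i$ and $w_i/N\le Z\le1$. Hence $p^*/p\le N/w$, and $p^*(X_l)\le Nw_l/w_i$ for $l>i$. This gives $D_{\rm KL}(p^*,p)=O(n^i)$. On the other hand,

$$D_{\rm KL}(\omega,p)=D_{\rm KL}(\omega,q)+\mathbb E_\omega\log\frac Zw\ge n^{i+1}\sum_{l>i}\omega(X_l)-n^i-\log N .$$

The hypothesis of the theorem therefore forces

$$F_n(\mu)_l\to0\quad\text{for all }l>i.\tag{3}$$

**A slowly moving family.** We may assume $N>12$. Put

$$D=\pi N/8,\qquad E=D-\pi/2,\qquad h=D/(k-1),\qquad \phi(y)=\sin\min(y_+,\pi/2).$$

For $\theta\in[0,E]$ and $i<k$, define

$$\mu_\theta(i)=\frac4{\pi N}\int_{(i-1)h}^{ih}\phi(y-\theta)^2\,dy .$$

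Give the remaining mass, which is at least $1/2$, to colour $k$.

By Cauchy–Schwarz, the first $k-1$ coordinates contribute at most $\frac4{\pi N}\int\phi'^2=1/N$ to the squared speed of $\theta\mapsto\sqrt{\mu_\theta}$. Since $\partial_\theta\mu_\theta(k)=4/(\pi N)$, the last coordinate contributes at most $1/N^2$.

Pass to a subsequence along which $\sqrt{F_n(\mu_\theta)}$ converges for all rational $\theta$. By Corollary 5, the limit extends to a Lipschitz curve $v(\theta)$ of unit vectors with $\|v'\|^2\le B(N+1)/N^2$ almost everywhere.

**The output must move quickly.** Colour $i<k$ is absent when $\theta\ge ih$. When $\theta<(i-1)h-\pi/2$, the colours before $i$ have mass above $1/N$, so (3) applies. Thus $v_k\equiv0$, and each other $v_i$ vanishes outside an interval of length $\lambda=\pi/2+h$.

For each such interval contained in $(0,E)$, Wirtinger's inequality gives $\int v_i'^2\ge(\pi/\lambda)^2\int v_i^2$. These coordinates account for all of $\|v(\theta)\|^2=1$ when $\lambda<\theta<E-\lambda$. Summing,

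$$\frac{B(N+1)}{N^2}\,E\ge\frac{\pi^2}{\lambda^2}(E-2\lambda).$$

Letting $k\to\infty$ yields $B\ge\dfrac{4N^2(N-12)}{(N+1)(N-4)}\ge4N-48$. ∎

## Appendix B. Producing Counts with the Right Law

**Lemma 6.** *Let $g$ be a $C^1$ map from an open set $\Omega\subset\mathbb R^d$ to strictly positive probability vectors. Let $V(\theta)$ be continuous and positive definite, with*

$$\sum_j\frac{(Dg_j(\theta)h)^2}{g_j(\theta)}<h^\top V(\theta)^{-1}h\qquad(\theta\in\Omega,\ h\ne0).$$

*Suppose that $\sqrt n(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,V(\theta))$ whenever the true parameters $\theta_n$ tend to $\theta\in\Omega$. Then some randomized function of $\hat\theta_n$ is within $o(1)$ in TVD of $\mathrm{Multinomial}(n,g(\theta_n))$, uniformly for $\theta_n$ in compact subsets of $\Omega$.*

*Proof.* Drop the last coordinate of $g$, and let $\Sigma=\mathrm{diag}(g)-gg^\top$. The hypothesis says that $\|\Sigma^{-1/2}Dg\,V^{1/2}\|<1$. Hence $\Gamma=\Sigma-Dg\,V\,Dg^\top$ is positive definite.

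Draw $\xi\sim\mathcal N(0,\Gamma(\hat\theta_n))$ and round $ng(\hat\theta_n)+\sqrt n\,\xi$ to the nearest lattice point. If $\hat\theta_n\notin\Omega$, return anything.

Let $\theta_n\to\theta$. Outside an event of vanishing probability, $\hat\theta_n$ lies in a compact neighbourhood of $\theta$. On this event, the delta method shows that the density of $\sqrt n(g(\hat\theta_n)-g(\theta_n))+\xi$ converges pointwise to that of $\mathcal N(0,\Sigma(\theta))$. Scheffé's lemma gives convergence in TVD. By the local central limit theorem, the rounded Gaussian is within $o(1)$ of the multinomial. Uniformity follows by taking subsequences. ∎

Both samplers below evaluate one fixed point $x_0$, and return copies of it if a step cannot be carried out.

## Appendix C. The Slot Sampler: Proof of Theorem 2(ii)

Fix $0<c<\min(B/N,\pi^2/4)$ and put $b=cN$. Choose $\varepsilon>0$ with $(1+3\varepsilon)b<B$ and $\varepsilon c<\cos^2\sqrt c$. Write $O=\sum_x\min(p,Nq)$.

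Round every positive ratio $w$ up to a power of $1+\varepsilon$. This changes $O$ and $\sum\min(p,\omega)$ by at most $\varepsilon$ each. For rounded instances, we construct an asymptotically i.i.d. sampler with

$$\sum_x\min(p,\omega)\ge(O-2\varepsilon)\sin^2\sqrt c.\tag{4}$$

By (1), its regret is at most $\cos^2\sqrt c+4\varepsilon$. Letting $c$ and $\varepsilon$ approach their limits slowly enough with $n$ then proves the theorem.

### C.1 The output law

For $j\in\mathbb Z$, let $\sigma_j=(1+\varepsilon)^j$. *Round $j$* handles the proposals with keys in $(\sigma_{j-1},\sigma_j]$. Call $x$ *live* in round $j$ if $w(x)\sigma_j\le1$. Put

$$W_j=p(\text{live in round }j),\qquad\tau_j=bZ\sigma_j,\qquad\Delta_j=W_j(\tau_j-\tau_{j-1}).$$

A proposal $x$ falls in round $j$ with probability $w(x)(\sigma_j-\sigma_{j-1})$ if it is live, and never otherwise. So, out of $\mathrm{Poisson}(\lambda b)$ proposals, round $j$ receives $\mathrm{Poisson}(\lambda\Delta_j)$ independent points from $p(\cdot\mid\text{live})$, independently across rounds. Also,

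$$\sum_{i\le j}\Delta_i=\sum_x\min(\tau_jp,bq)\le b .$$

Rounds with $W_j=0$ do nothing and are ignored.

We define $\omega$ through an ideal process for one output *slot*. The slot starts empty. In each round it may be filled, permanently, with a draw from $p(\cdot\mid\text{live})$. Let $e$ be the probability that it is empty and $a$ the probability that it holds a live point. Define

$$\tan^2\vartheta=\frac ae,\qquad\gamma(\vartheta)=\frac{\tan\min(\vartheta,\sqrt c)}{\min(\vartheta,\sqrt c)},\qquad\gamma(0)=1 .$$

Within a round, probability moves from $e$ to $a$ by two flows, indexed by a *mass* $t$:

- the *plain flow*, $de/dt=-e$;
- the *boosted flow*, $de/dt=-\gamma(\vartheta)e$.

Let $\eta>0$ be a constant depending on $c$ and $\varepsilon$, chosen in C.4. Fix a $C^1$ function $\chi$ that vanishes on $[0,\eta]$ and satisfies $0\le\chi'\le1$ and $\chi(u)\ge u-2\eta$.

Round $j$ runs the plain flow for mass $\varepsilon\Delta_j$, and then the boosted flow for mass $\chi(\sqrt{\Delta_j})^2$. The total mass is finite and only finitely many rounds are boosted, so the process is well defined. A slot left empty receives $x_0$. Let $\omega$ be the law of its final content.

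### C.2 Each round is a contraction

Both flows have the form $d\vartheta/dt=1/(2\ell(\vartheta))$, with $\ell=\tan$ or $\ell=\tan/\gamma$. In both cases $\ell$ is continuous and piecewise smooth, with $\ell'\ge1$. If mass $u^2$ moves $\vartheta$ to $\vartheta_+$, then

$$u^2=\int_\vartheta^{\vartheta_+}2\ell\le\ell(\vartheta_+)^2-\ell(\vartheta)^2,\qquad\ell(\vartheta_+)\,d\vartheta_+=\ell(\vartheta)\,d\vartheta+u\,du .$$

Cauchy–Schwarz gives $d\vartheta_+^2\le d\vartheta^2+du^2$.

Let $G(\vartheta,u)$ be the angle after a whole round with $u=\sqrt{\Delta_j}$. This map is $C^1$ on $(0,\pi/2)\times(0,\infty)$. Composing the two flows gives $dG^2\le d\vartheta^2+(1+\varepsilon)du^2$. The plain flow ensures $G_u>0$. With $\kappa=1+2\varepsilon$, it follows that

$$G_\vartheta^2+G_u^2/\kappa<1 .$$

This is the inequality required by Lemma 6 for $g=(\sin^2G,\cos^2G)$ and $V=\mathrm{diag}(\frac14,\frac1{4\kappa})$.

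### C.3 Implementation

**Algorithm 1 (slot sampler).**

1. Draw $\mathrm{Poisson}(n\varepsilon b)$ pilot proposals. Mark the rounds that receive at least $n\varepsilon\eta^2/2$ of them.
2. Draw $\mathrm{Poisson}(n\kappa b)$ main proposals and create $n$ empty slots. Process the marked or nonempty rounds in increasing order, as follows.
3. In an unmarked round, keep each proposal with probability $\varepsilon/\kappa$ and send it to a uniform slot. An empty slot takes the first proposal it receives.
4. In a marked round, let $M$ slots be empty or hold a live point, and let $A$ of them hold a live point. Thin the round's proposal count with probability $M/n$ to obtain $K$. Apply Lemma 6, with sample size $M$, to $\big(\arcsin\sqrt{A/M},\sqrt{K/(\kappa M)}\big)$, and call the first count $A'$. Fill $A'-A$ uniformly chosen empty slots with the first $A'-A$ proposals drawn in this round.
5. At the end, put $x_0$ in the remaining slots.

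The expected cost is at most $n(1+3\varepsilon)b+1$, which is below $nB$ for large $n$.

By Chebyshev's inequality and $\sum\Delta_j\le b$, except with probability $16b/(n\varepsilon\eta^4)$, all unmarked rounds have $\Delta_j<\eta^2$ and all marked rounds have $\Delta_j\ge\eta^2/4$. Condition on such a pilot. There are at most $4b/\eta^2$ marked rounds.

Unmarked rounds have no boost. By Poisson splitting, step 3 simulates them exactly and independently in each slot.

Now suppose that the slots are independent copies of the ideal process just before a marked round $j$. Throughout the process,

$$e\ge e_0:=\exp\big(-(\varepsilon+\gamma(\sqrt c))b\big).$$

The plain flow of round $j-1$ ensures that

$$a\ge e_0\varepsilon\Delta_{j-1}\frac{W_j}{W_{j-1}}=\frac{e_0\varepsilon\Delta_j}{1+\varepsilon}.$$

Hence $(\vartheta,\sqrt{\Delta_j})$ lies in a compact subset of the domain of $G$ that does not depend on the instance. Also, $M\ge ne_0/2$ with probability $1-o(1)$.

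Condition on the positions and contents of the other $n-M$ slots. Then $A\sim\mathrm{Binomial}(M,\sin^2\vartheta)$ and $K\sim\mathrm{Poisson}(M\kappa\Delta_j)$ are independent. Lemma 6 shows that $A'$ is within $o(1)$ of $\mathrm{Binomial}(M,\sin^2G)$.

Since $e\gamma\le\gamma\cos^2\vartheta\le1$, the ideal increase of $a$ lies between $e_0\varepsilon\Delta_j$ and $(1+\varepsilon)\Delta_j$. The round has about $n\kappa\Delta_j$ proposals. So, with probability $1-o(1)$, the number $A'-A$ is positive and there are enough proposals and empty slots.

Given $A'$, the slots holding live points form a uniform subset, with independent contents from $p(\cdot\mid\text{live})$. The round is therefore simulated with error $o(1)$, uniformly over instances. Adding the errors over the boundedly many marked rounds gives $\delta_n\to0$.

### C.4 Quality

Let $J$ be the last index with $\tau_J\le c$, and follow the ideal process to the end of round $J$. Write $W$ for the current $W_j$, and put $R=1-e$. Define $Y$ by $dY=dR/W$, starting from zero.

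While $x$ is live, the slot holds $x$ with probability $p(x)Y$. Since $Y\ge R$,

$$WR\le a=WY\le R .$$

From now on, let $t$ be the total boosted mass so far. Run a clock $s$ during boosted flows only, with $ds=dt/W$. Then $t\le s\le c$. Denote the final values by $\bar t$ and $\bar s$.

We have $\chi(u)^2\ge u^2-4\eta u$. Moreover, $\sum_{j\le J}\sqrt{\Delta_j}\le\sum_{j\le J}\sqrt{\tau_j}$, which is bounded in terms of $c$ and $\varepsilon$. We can therefore choose $\eta$ so that

$$\bar t\ge\sum_x\min(\tau_Jp,bq)-\varepsilon c\ge c\,(O-2\varepsilon).$$

**Claim.** *Let $\varphi(s)=\sin^2(\sqrt s)/s$. Then $R\ge t\varphi(s)$ throughout.*

The inequality holds before the first boost, and plain flows preserve it. It suffices to show that $R-t\varphi(s)$ has nonnegative derivative during a boosted flow whenever it is negative.

At such a time, write $R=\sin^2\Theta$, $S=\sin\Theta/\Theta$ and $C=\cos\Theta$. Since $R<t\varphi(s)\le\sin^2\sqrt s$, we have $\Theta^2<s\le c$. The bounds on $a$ give $\vartheta\le\Theta$ and $\tan^2\vartheta\ge W\tan^2\Theta$.

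The function

$$z\mapsto\frac{\sqrt z}{\arctan\sqrt z}=\Big(\int_0^1\frac{dy}{1+zy^2}\Big)^{-1}$$

is increasing. It is also concave, being a harmonic mean of positive affine functions. Its value is $1$ at zero and $\gamma(\vartheta)$ at $\tan^2\vartheta$. Hence

$$e\gamma(\vartheta)\ge(1-W)C^2+WSC .$$

Next, $-\varphi'/\varphi=\sum_{i\ge1}2/(i^2\pi^2-s)$ is positive and increasing. Therefore

$$\varphi(s)\le S^2,\qquad-t\varphi'(s)\ge-R\,\frac{\varphi'(\Theta^2)}{\varphi(\Theta^2)}=S^2-SC .$$

Combining these bounds and using $S\ge C$,

$$\frac d{ds}(R-t\varphi)=We\gamma-W\varphi-t\varphi'\ge(1-W)(S-C)(S-WC)\ge0 .$$

This proves the claim. We finish with two cases.

*Case 1: $Y\le1$ at the end of round $J$.* The mass placed so far is pointwise below both $p$ and $\omega$. Thus $\sum\min(p,\omega)\ge R\ge\bar t\varphi(c)$, which gives (4).

*Case 2: $Y>1$ at the end of round $J$.* Let $Y_{\rm b}(s)$ be the contribution of boosted flows to $Y$. Plain flows contribute at most $\varepsilon c$, so $Y_{\rm b}(\bar s)\ge1-\varepsilon c\ge\sin^2\sqrt c$.

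The derivative $Y_{\rm b}'=e\gamma(\vartheta)$ never increases. Within a round it equals $(a+e)\gamma(\vartheta)\cos^2\vartheta$, which decreases as $\vartheta$ grows. Between rounds, $e$ is unchanged and $\vartheta$ can only drop. So $Y_{\rm b}$ is concave, and $Y_{\rm b}(s)\ge(s/c)\sin^2\sqrt c$.

Let $s_x$ be the clock value when $x$ ceases to be live or round $J$ ends, whichever comes first. Then

$$\min(p(x),\omega(x))\ge p(x)\frac{s_x}c\sin^2\sqrt c .$$

Since $\sum_xp(x)s_x=\int W\,ds=\bar t$, we again obtain (4). ∎

## Appendix D. The Rank Sampler: Proof of Theorem 3(ii)

### D.1 The output law

The *rank* of a proposal is $N$ times the quantile of its key in the true key distribution, with infinite keys ordered by $U$. Ranks are uniform on $[0,N]$. The sampler can compare them but cannot observe them. Conditional on having rank at most $v\le1$, a proposal has law $p_\beta$, where $\mathrm{AR}_\beta=v/N$ and $\beta\ge\beta^*$.

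Every such $p_\beta$ satisfies $D_f(p_\beta,p)\le D_f(p^*,p)$, as also follows from Verine et al. (2024). Indeed,

$$\frac{p_\beta}p=\min\Big(\frac1v\cdot\frac{p^*}p,\ \frac Z{Z_\beta}\Big),$$

so $p_\beta/p$ lies pointwise between $p^*/p$ and the constant $Z/Z_\beta$. Subtract from $f$ a supporting line at that constant. This shifts both divergences equally, and the comparison then holds term by term.

Let $r$ be a nonincreasing density on $[0,1]$, and let $\omega$ be the law of a proposal whose rank is drawn from $r$. Then $r$ is a mixture of uniform densities on intervals $[0,v]$, so $\omega$ is a mixture of these $p_\beta$. Convexity gives $D_f(\omega,p)\le D_f(p^*,p)$.

For small $\theta_0>0$, define $r$ parametrically on $\theta\in[\theta_0,\pi/2]$ by

$$v=\frac{\int_{\theta_0}^\theta\sin^2}{\int_{\theta_0}^{\pi/2}\sin^2},\qquad r(v)=c_0\cos^2\theta,\qquad c_0=\frac{\int_{\theta_0}^{\pi/2}\sin^2}{\int_{\theta_0}^{\pi/2}\sin^2\cos^2}.$$

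Set $r=0$ beyond $1$. The function $\psi=\sqrt r$ is Lipschitz, and $c_0\to4$ as $\theta_0\to0$. Choose $\theta_0$, $c$ and $\varepsilon$ so that $c_0<c<c+\varepsilon<B/N$.

### D.2 A Hardy inequality

For every Lipschitz function $H$ with $H(0)=0$,

$$\int_0^1\frac{((rH)')^2}r\,dv\le c_0\int_0^1H'^2\,dv.\tag{5}$$

To prove this, write $H=y(\theta)\sin^2\theta$, and let a dot denote $d/d\theta$. Up to a positive constant, the right side minus the left side is the integral over $[\theta_0,\pi/2]$ of

$$(\dot y\sin\theta+2y\cos\theta)^2-(\dot y\sin\theta\cos\theta+2y\cos2\theta)^2=\dot y^2\sin^4\theta+\frac d{d\theta}\big(4y^2\sin^3\theta\cos\theta\big).$$

The boundary terms vanish, which proves (5).

### D.3 Implementation

Fix an integer $k\ge2$.

**Algorithm 2 (rank sampler).**

1. Draw $\mathrm{Poisson}(n\varepsilon N)$ pilot proposals. Let $\hat v(v)$ be the number of pilot ranks at most $v$, divided by $n\varepsilon$. It can be computed for any proposal by comparing keys.
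2. Form bins $I_j=\{(j-1)/k\le\hat v<j/k\}$ for $j<k$. Let $I_k$ contain all remaining ranks.
3. Draw $\mathrm{Poisson}(ncN)$ main proposals. From their counts in the first $k-1$ bins, use Lemma 6 to generate counts $(A_j)$ approximating $\mathrm{Multinomial}(n,g)$, where $g_j=\int_{I_j}r$.
4. Retain each main proposal with probability $r(\hat v)/c_0$. Return $A_j$ uniformly chosen retained proposals from each bin $j$, in uniformly random order.

The expected cost is at most $n(c+\varepsilon)N+1\le nB$ for large $n$. The algorithm depends on proposals only through their ranks, whose law is the same on every instance. It therefore suffices to show that the joint law of the output ranks approaches $r^{\otimes n}$ in TVD.

By the functional central limit theorem and Skorokhod's representation, we may assume that, almost surely, $\sqrt n(\hat v(v)-v)$ converges uniformly to a continuous function $\mathcal B(v)$. We argue conditionally on the pilot.

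**The counts.** The vector $g$ is a $C^1$ function of the lengths $\lambda_1,\dots,\lambda_{k-1}$ of the first bins, and these lengths tend to $1/k$. Dividing the main counts by $nc$ estimates them with $V=\mathrm{diag}(\lambda_j/c)$.

Given a perturbation $h\ne0$ of the lengths, let $H$ be continuous, with $H(0)=0$, slope $h_j/\lambda_j$ on $I_j$ for $j<k$, and slope zero on $I_k$. Then $Dg_jh=\int_{I_j}(rH)'$. By Cauchy–Schwarz and (5),

$$\sum_j\frac{(Dg_jh)^2}{g_j}\le c_0\sum_{j<k}\frac{h_j^2}{\lambda_j}<h^\top V^{-1}h .$$

So Lemma 6 applies. Bin $j$ retains $n(c/c_0)(g_j+o_P(1))$ proposals, which exceeds $A_j$ with probability $1-o(1)$.

Given all counts, the retained ranks in each bin are independent, with density proportional to $r(\hat v)$. The output ranks are therefore within $o(1)$ in TVD of $\tilde r^{\otimes n}$, where

$$\tilde r=g_j\,\frac{r(\hat v)}{\int_{I_j}r(\hat v)}\quad\text{on }I_j .$$

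**The law within bins.** Put $\hat\psi=\psi\circ\hat v$. On $I_j$, the function $\sqrt{\tilde r}$ is $\hat\psi$ rescaled to have the $L^2$ norm of $\psi$. For angles in $[0,\pi/2]$ we have $1-\cos\le\sin^2$. Hence, in $L^2(I_j)$,

$$\|\sqrt{\tilde r}-\psi\|^2\le2\,\frac{\|\psi\|^2}{\|\hat\psi\|^2}\,\mathrm{dist}(\hat\psi-\psi,\ \mathbb R\psi)^2 .$$

The ratio of norms tends to $1$. By dominated convergence, in $L^2[0,N]$,

$$\sqrt n(\hat\psi-\psi)\to\psi'\mathcal B,\qquad\psi1_{I_j}\to\psi1_{[(j-1)/k,\,j/k)}.$$

Consequently,

$$\limsup_n\ n\|\sqrt{\tilde r}-\sqrt r\|^2\le2E_k^2,$$

where $E_k$ is the distance from $\psi'\mathcal B$ to the span of the functions $\psi1_{[(j-1)/k,j/k)}$.

Since $\psi>0$ on $[0,1)$, products of $\psi$ with continuous functions are dense in $L^2[0,1]$. Hence $E_k\to0$ almost surely as $k\to\infty$.

Finally, $\mathrm{TVD}(\tilde r^{\otimes n},r^{\otimes n})\le\sqrt n\,\|\sqrt{\tilde r}-\sqrt r\|$. Averaging over the pilot gives

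$$\limsup_n\delta_n\le\mathbb E\min(1,\sqrt2E_k),$$

and the right side tends to zero with $k$. Letting $k$ grow slowly enough with $n$ gives $\delta_n\to0$, uniformly over instances. ∎
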